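# The limits of structured density estimation from partial samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vandermeulen, Tai and Aragam showed that a Lipschitz density that is Markov to a graph can be estimated at a rate governed by the graph's resilience, and by its clique number $\omega$ if the density is bounded away from zero. We ask whether the problem is low-dimensional in a stronger sense: is it enough to read $k$ coordinates of each sample? The answer is all or nothing, and the threshold is the treewidth. Above it, the minimax rate over strictly positive densities is exactly $n^{-1/(\omega+2)}$, as with complete data. At or below it, once the Lipschitz constant exceeds a fixed polynomial in the dimension, the minimax risk does not tend to zero. This holds for every graph, for adaptively chosen coordinates, and for strictly positive, uniformly smooth densities with only pairwise interactions. Resilience therefore gives the number of coordinates needed up to a logarithmic factor, and its value $\sqrt d$ on image grids is unimprovable in order. The proof constructs distinct pairwise models with exponential tails that agree on every proper subset of their variables.

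## 1 Introduction

Estimating a Lipschitz density on $[0,1]^d$ to accuracy $\varepsilon$ takes about $\varepsilon^{-(d+2)}$ samples. Vandermeulen et al. (2024a) showed that conditional independence can reduce this greatly. If the density is Markov to a graph $G$, the dimension can be replaced by the *resilience* $r$ of $G$, which is $O(\log d)$ for trees and $O(\sqrt d)$ for grids. For densities bounded away from zero, they later replaced $r$ by the clique number $\omega$, which is constant on grids (Vandermeulen et al., 2024b).

These results suggest that learning a distribution of images amounts to learning the distributions of small patches. Indeed, a continuous, strictly positive Markov density on the cube is determined by its clique marginals. The estimators in both papers, however, use complete samples. How much of each sample do such guarantees require?

**Partial samples.** We keep the same densities and loss, and let the estimator read at most $k$ coordinates of each sample. It may choose them adaptively and may use different coordinates for different samples. This covers training on crops, and experiments in which only some variables can be measured together.

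**Overview.** Let $\operatorname{tw}(G)$ be the treewidth. For strictly positive $L$-Lipschitz densities with $L\ge 20d^{3/2}$, we show that the minimax $L^1$ risk has order

$$
\begin{cases}
n^{-1/(\omega+2)} & \text{if } k>\operatorname{tw}(G),\\
1 & \text{if } k\le \operatorname{tw}(G).
\end{cases}
$$

On a $32\times32$ grid with diagonals, 34 pixels per image give the complete-data rate $n^{-1/6}$. With 31 pixels per image, no estimator is uniformly consistent.

The second case is the main result. If zeros were allowed, a parity constraint would prove it. Positivity excludes that argument, because the density must then factorize over cliques. The fixed Lipschitz bound adds a second obstacle: it makes the class precompact, so increasingly fine examples must converge to an exact one. We construct that exact example.

**Contributions.**

1. (Section 3.2) We construct pairwise models with exponential tails in which a random sign is a sum of pair potentials, yet is independent of every proper subset of the variables (Theorem 3.2).
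2. (Section 3.3) We determine the order of the minimax risk for every graph and every $k$ (Theorem 3.3). We also show that, between $\omega$ and the treewidth, consistency is lost when the minimum of the density falls to $\exp(-n^{\Theta(1)})$ (Theorem 3.5).
3. (Section 4) We work out the threshold for hierarchical, sequential and spatial data. For images, even crops that omit only one row and one column are insufficient.

## 2 Related work

We first recall the rates known for complete samples. Vandermeulen et al. (2024a, 2024b) obtain, respectively,

$$
\widetilde O\big(n^{-1/(r+2)}\big)\qquad\text{and}\qquad \widetilde O\big(n^{-1/(\omega+2)}\big).
$$

The first is uniform over Lipschitz Markov densities. The second assumes a density bounded away from zero. Kwon et al. (2025) study diffusion estimators for smooth factorizable densities. Our upper bound is uniform over all strictly positive densities, has no logarithm, and reads only $\operatorname{tw}(G)+1$ coordinates. Unlike Vandermeulen et al. (2024a), we do not track how the constants depend on $d$.

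### 2.1 Estimation from marginals

Our observation model is a density estimation version of learning with restricted focus of attention (Ben-David and Dichterman, 1998). Tree densities can be estimated through bivariate marginals (Liu et al., 2011; Györfi et al., 2022).

Daskalakis and Pan (2017) and Ding et al. (2021) bound distances between Bayesian networks by distances between local marginals. Lemma A.1 is such a bound. Ding et al. also decompose the symmetrized Kullback–Leibler divergence over cliques, and we use this in Theorem 3.5(a). Their bounds for continuous Markov random fields assume regularity of the log-potentials. Our lower bound shows that positivity and smoothness of the density cannot replace that assumption. For Ising models, Jayakumar et al. (2026) give efficient algorithms that use statistics whose order grows with the interaction strength.

### 2.2 Locally indistinguishable distributions

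Kumar et al. (2026) use local indistinguishability to obstruct learning of lattice distributions from local statistics. Parity constructions tied to treewidth are familiar in constraint satisfaction (Atserias et al., 2007). On finite alphabets, however, two factorizing distributions with the same clique marginals coincide, a fact going back to Birch (1963).

Our starting point is that this uniqueness argument needs integrable potentials. The expectation of a sum of two variables, when it exists, is determined by their marginals (Simons, 1977). For three variables it is not (Chen and Shepp, 1983). Puccetti et al. (2019, Example 2.6) give an explicit example using a geometric variable and repeated doubling, which Lemma B.2 adapts.

We also borrow the secure multiplication of Goldreich et al. (1987), and our recursion is in the spirit of Hirt and Maurer (2000). The new step is to reduce interactions of any order to pairs while keeping both exact privacy and exponential tails.

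## 3 Main Results

### 3.1 Background Definitions and Notation

Let $G$ be a known graph on $[d]$ with clique number $\omega$. A density is *Markov* to $G$ if $X_A$ and $X_B$ are independent given $X_S$ whenever $S$ separates $A$ from $B$. Let $\mathcal D_L(G)$ be the set of Markov densities on $[0,1]^d$ that are $L$-Lipschitz in the Euclidean norm. Write $\mathcal D_L^+(G)$ for its strictly positive members, and $\mathcal D_{L,\tau}(G)$ for those with $p\ge\tau$. The marginal of $p$ on $S$ is $p_S$.

A *tree decomposition* of $G$ is a tree of vertex sets, called bags, such that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. The least possible size of the largest bag is $\operatorname{tw}(G)+1$. A *bramble* is a nonempty family of nonempty connected vertex sets, any two of which intersect or are joined by an edge.

A *pattern* is a family $\mathcal S$ of subsets of $[d]$. An $\mathcal S$-estimator queries entries of $n$ i.i.d. samples, adaptively and possibly at random. The coordinates it reads from any one sample must lie within a member of $\mathcal S$. It outputs an integrable function $\hat p$. The minimax risk over a class $\mathcal P$ is

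$$
\mathcal R_n(\mathcal P,\mathcal S)=\inf_{\hat p}\sup_{p\in\mathcal P}\mathbb E\|\hat p-p\|_1 .
$$

We write $\mathcal R_n(\mathcal P,k)$ when $\mathcal S$ consists of all $k$-sets. The estimator $\hat p=0$ shows that $\mathcal R_n\le1$.

### 3.2 Hidden Signs

A *graded alphabet* is a set $\mathbb N_0^m\times F$ with $m\ge0$ and $F$ finite. The size $|z|$ of a symbol is the sum of its $m$ integer entries. The size of a tuple of symbols is the sum of their sizes. A function has *exponential growth* if its absolute value is at most $C2^{C|z|}$ for some $C$.

**Definition 3.1.** Let $Z=(Z_1,\dots,Z_N)$ take values in a product of graded alphabets, with mass function $\mu$. A uniform sign $\Theta\in\{-1,1\}$ is *hidden in $Z$* if:

1. $\mu(z)=\prod_{i<j}\psi_{ij}(z_i,z_j)$, where $0\le\psi_{ij}\le1$;
2. $\Theta=\sum_{i<j}\phi_{ij}(Z_i,Z_j)$ almost surely, where each $\phi_{ij}$ has exponential growth;
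3. $\Theta$ is independent of $Z_{-i}=(Z_j)_{j\ne i}$ for every $i$;
4. $\mu(z)\le2^{-|z|}$.

For $|\lambda|<1$, the distributions $(1+\lambda\Theta)\mu$ are distinct pairwise models by properties 1 and 2. By property 3, they agree on every proper subset of the variables. Property 4 lets us turn them into smooth densities.

When $N\ge3$, the potentials cannot all be integrable, since otherwise $1=\mathbb E\Theta^2=\sum\mathbb E[\Theta\phi_{ij}]=0$. In particular, infinite alphabets are necessary.

**Theorem 3.2.** *For every $N\ge2$, there is a random vector $(Z_1,\dots,Z_N)$ with a hidden sign.*

### 3.3 Sample complexity

The next theorem is our main result. Proofs are in the appendices.

**Theorem 3.3.** *Let $L\ge20d^{3/2}$ and $1\le k\le d$. There are positive constants $c_G$, depending only on $G$, and $c,C$, depending only on $G$ and $L$, such that for all $n\ge1$:*

*(a) If $k\le\operatorname{tw}(G)$, then*
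$$
\mathcal R_n(\mathcal D_L^+(G),k)\ge\min\{1,c_GL\}.
$$

*(b) If $k>\operatorname{tw}(G)$, then*
$$
c\,n^{-1/(\omega+2)}\le\mathcal R_n(\mathcal D_L^+(G),k)\le C\,n^{-1/(\omega+2)}.
$$

*The larger class $\mathcal D_L(G)$ has the same threshold: (a) holds by inclusion, and for $k>\operatorname{tw}(G)$ its risk is at most $Cn^{-1/(\operatorname{tw}(G)+3)}$.*

For a sufficiently large fixed $L$, the risk in (a) is exactly 1, so no amount of data improves on the zero estimator. The densities used in (a) factorize over vertices and edges, and each of their derivatives is bounded uniformly in $n$.

The same arguments apply to other patterns.

**Theorem 3.4.** *Let $L\ge20d^{3/2}$. The bound in Theorem 3.3(a) holds for $\mathcal R_n(\mathcal D_L^+(G),\mathcal S)$ if $G$ has a bramble such that each $S\in\mathcal S$ is disjoint from some member of it. The bounds in Theorem 3.3(b) hold if $G$ has a tree decomposition with each bag contained in a member of $\mathcal S$.*

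The hard densities are positive but take very small values. This is unavoidable, and we can quantify how small they must be.

**Theorem 3.5.** *Let $\omega\le k\le\operatorname{tw}(G)$.*

*(a) For $L>0$ and $0<\tau\le1$, with $C$ depending only on $G$ and $L$,*
$$
\mathcal R_n(\mathcal D_{L,\tau}(G),k)\le C\sqrt{\log(e/\tau)}\;n^{-1/(2\omega+4)}.
$$

*(b) There is $a_G>0$ such that, for $L\ge20d^{3/2}$ and $\tau_n=\exp(-n^{a_G})$,*
$$
\liminf_{n\to\infty}\mathcal R_n(\mathcal D_{L,\tau_n}(G),k)\ge\min\{1,c_GL\}.
$$

Thus, under a floor $\exp(-n^a)$, cliques suffice when $a<1/(\omega+2)$, while $\operatorname{tw}(G)+1$ coordinates are needed when $a\ge a_G$. Part (a) also shows that Theorem 3.3(a) needs some condition on $L$, because every $L$-Lipschitz density is at least $1-L\sqrt d$.

## 4 Examples

### 4.1 Example Thresholds

Table 1 compares the threshold with the two parameters that appear in the complete-data rates.

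| Graph | Resilience $r$ | Clique number $\omega$ | Coordinates needed |
|---|---|---|---|
| Tree, $d\ge2$ | $O(\log d)$ | $2$ | $2$ |
| $t$-th power of a path, $t<d$ | $O(t\log d)$ | $t+1$ | $t+1$ |
| Cycle, $d\ge4$ | $O(\log d)$ | $2$ | $3$ |
| Square grid with diagonals | $\Theta(\sqrt d)$ | $4$ | $\sqrt d+O(1)$ |
| $K_{m,m}$ | $m+1$ | $2$ | $m+1$ |

*Table 1. Coordinates per sample needed for uniformly consistent estimation.*

**Hierarchical and sequential data.** Trees and powers of paths have tree decompositions into cliques, so clique samples attain the optimal rate. Closing a path into a cycle keeps the rate $n^{-1/4}$, but pairs of coordinates no longer suffice.

**Spatial data.** Consider the $m\times m$ grid with diagonals, $m\ge2$. The unions of one row and one column form a bramble, and any set of fewer than $m$ pixels misses one of them. Windows of $m+2$ consecutive pixels in raster order form a tree decomposition. The threshold is therefore between $m$ and $m+2$.

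Shape matters as well as size. Each $(m-1)\times(m-1)$ crop misses a row and a column. By Theorem 3.4, these four crops do not permit uniformly consistent estimation. Two half-images that overlap in one column attain the optimal rate.

### 4.2 Comparison to other graphical properties

**Resilience.** Resilience is the parameter known in graph theory as treedepth. It satisfies

$$
\operatorname{tw}(G)+1\le r\le(\operatorname{tw}(G)+1)(1+\log_2d)
$$

(Bodlaender et al., 1995). So the rate of Vandermeulen et al. (2024a) can always be attained from $r$ coordinates per sample. On no graph can this number be lowered by more than a logarithmic factor. On grids it can be lowered by at most a constant factor, and on $K_{m,m}$ not at all.

**Clique number.** The clique number sets the rate above the threshold but does not bound the threshold, as $K_{m,m}$ shows.

**Degree.** The conditional laws of each vertex given its neighbors determine a strictly positive density. On the grid, each involves at most nine pixels. Yet nine pixels per sample are insufficient once $m\ge10$. This concerns partial samples only, and does not restrict methods that compute many local statistics from the same complete sample.

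## 5 Conclusion

Positive Markov densities have two different effective dimensions. The clique number determines how many samples are needed, and the treewidth determines how much of each sample must be read. We leave open the exact exponent of the floor in Theorem 3.5, the optimal rate from partial samples when the graph is unknown, and patterns covered by neither half of Theorem 3.4.

## A Proofs on Density Estimation

This appendix assumes Theorem 3.2, which is proved independently in Appendix B. Unless stated otherwise, constants may depend on $G$ and $L$ and may change between lines. We use four published facts.

**(F1) Factorization** (Lauritzen, 1996, Proposition 3.8 and Theorem 3.9). A density that factorizes over cliques is Markov. Conversely, a continuous, strictly positive Markov density satisfies
$$
\log p(x)=\sum_{Q\text{ clique}}\ \sum_{D\subseteq Q}(-1)^{|Q\setminus D|}\log p(x_D,0_{[d]\setminus D}).
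$$

**(F2) Duality** (Seymour and Thomas, 1993). Every graph has a bramble such that each set of at most $\operatorname{tw}(G)$ vertices misses one of its members.

**(F3) Sign patterns** (Warren, 1968). If $m\ge D$, then $m$ real polynomials of degree at most $\Delta$ in $D$ variables take at most $(4e\Delta m/D)^D$ sign patterns in $\{-1,1\}^m$.

**(F4) The classical rate** (Devroye and Györfi, 1985; Birgé, 1986). For $L>0$, the minimax $L^1$ risk over $L$-Lipschitz densities on $[0,1]^s$ has order $n^{-1/(s+2)}$. The lower bound already holds for densities at least $1/2$.

### A.1 Preliminary Technical Results

**Lemma A.1.** *If $p,q$ are Markov to $G$, and $S$ ranges over the bags of a tree decomposition, then $\|p-q\|_1\le2d\max_S\|p_S-q_S\|_1$.*

*Proof.* Add the bags one at a time, each adjacent to an earlier one. Let $U$ be the union so far, $S$ the next bag, and $D=S\cap U$. Then $D$ separates $S\setminus D$ from $U\setminus D$. Hence $p_{U\cup S}=p_UK_p$, where $K_p$ is a conditional density of $X_{S\setminus D}$ given $X_D$, and likewise for $q$. Therefore
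$$
\begin{aligned}
\|p_{U\cup S}-q_{U\cup S}\|_1
&\le\|p_U-q_U\|_1+\|q_D(K_p-K_q)\|_1\\
&\le\|p_U-q_U\|_1+\|q_D-p_D\|_1+\|p_S-q_S\|_1 .
\end{aligned}
$$
The increase is at most $2\|p_S-q_S\|_1$, and at most $d$ bags enlarge $U$. ∎

**Lemma A.2.** *For $0<\varepsilon\le1$, every $\mathcal P\subseteq\mathcal D_L^+(G)$ contains an $L^1$ $\varepsilon$-net of cardinality at most $\exp(C\varepsilon^{-\omega})$, where $C$ does not depend on $\mathcal P$.*

*Proof.* Since $\|\cdot\|_1\le\|\cdot\|_2$, it suffices to bound the largest cardinality $P(\varepsilon)$ of a subset of $\mathcal D_L^+(G)$ that is $\varepsilon$-separated in $L^2$.

For any $\varepsilon>0$, suppose that $p_1,\dots,p_M$ are $\varepsilon$-separated and lie in a ball of radius $2\varepsilon$. Divide each axis into $b=\lceil4L\sqrt d/\varepsilon\rceil$ equal intervals. Let $\bar p_j$ be constant on each cell, with the value of $p_j$ at the center. Then $\|\bar p_j-p_j\|_\infty\le\varepsilon/8$. The vectors $u_j=(\bar p_j-\bar p_1)/\varepsilon$ lie in a finite-dimensional subspace of $L^2$, have norm at most 5, and are $1/2$-separated.

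The angle between $(u_i,1)$ and $(u_j,1)$ is therefore bounded below by an absolute constant for $i\ne j$. So a standard Gaussian linear functional gives them opposite signs with probability bounded below by an absolute constant. By a union bound, whenever $m\ge C_0\log M$, some $m$ affine functionals give the $\bar p_j$ distinct sign patterns with no zeros.

By (F1), the cell values of $\bar p_j$ are fixed monomials of degree at most $2^d$ in $D\le2^db^\omega$ parameters, namely the values of the clique factors at the centers. Take $m=D+\lceil C_0\log M\rceil$. By (F3), the ratio $y=(\log M)/D$ satisfies $y\le\log(C(1+y))$. Hence $\log M\le CD$.

A maximal $2\varepsilon$-separated set is a $2\varepsilon$-net, so
$$
\log P(\varepsilon)\le\log P(2\varepsilon)+C(1+1/\varepsilon)^\omega .
$$
Also $P(\varepsilon)=1$ for $\varepsilon>1+L\sqrt d$. Summing over dyadic scales proves the lemma. ∎

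**Lemma A.3.** *For $\mathcal P\subseteq\mathcal D_L^+(G)$ and any pattern $\mathcal S$, there is an $\mathcal S$-estimator with values in $\mathcal P$ such that, for all $p\in\mathcal P$,*
$$
\mathbb E\max_{S\in\mathcal S}\|\hat p_S-p_S\|_1\le Cn^{-1/(\omega+2)},
$$
*where $C$ does not depend on $\mathcal P$.*

*Proof.* We use the method of Yatracos (1985), and may assume $n\ge2^d$. Assign $\lfloor n/2^d\rfloor$ samples to each $S\in\mathcal S$, and let $\widehat P_S$ be their empirical distribution on $S$. Let $\mathcal N$ be the net from Lemma A.2. Define
$$
\Delta(q)=\max_{S,A}\Big|\int_Aq_S-\widehat P_S(A)\Big|,
$$
where $A$ ranges over the sets $\{q'_S>q''_S\}$ with $q',q''\in\mathcal N$. Let $\hat p$ minimize $\Delta$ over $\mathcal N$.

Choose $q\in\mathcal N$ within $\varepsilon$ of $p$. Then
$$
\|\hat p_S-q_S\|_1\le2\Delta(\hat p)+2\Delta(q)\le4\Delta(q)\le4\Delta(p)+2\varepsilon .
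$$
Hoeffding's inequality and a union bound give $\mathbb E\Delta(p)\le C\sqrt{\varepsilon^{-\omega}/n}$. Take $\varepsilon=n^{-1/(\omega+2)}$. ∎

### A.2 Constructing the Hard Densities

**Proposition A.4.** *There are $c_G,b_G>0$, depending only on $G$, with the following property. Let $B_1,\dots,B_N$ be a bramble, let $L\ge20d^{3/2}$, and put $\alpha=\min\{1,c_GL\}$. There are $C^\infty$ densities $p_\lambda$, for $|\lambda|<1$, such that:*

1. *$\|p_\lambda-p_{-\lambda}\|_1=2\alpha|\lambda|$.*
2. *If $S$ misses some $B_i$, then $(p_\lambda)_S$ does not depend on $\lambda$.*
3. *For each $\lambda$ and all sufficiently large integers $\ell$, there is $p_{\lambda,\ell}\in\mathcal D_L^+(G)$, factorizing over vertices and edges, with*
$$
p_{\lambda,\ell}\ge\exp(-2^{b_G\ell}),\qquad \|p_{\lambda,\ell}-p_\lambda\|_{C^s}\le C_s2^{-\ell/2}\quad(s=0,1,2,\dots).
$$

*Proof.* The bramble lies in one component of $G$. Giving the other coordinates independent uniform distributions, we may assume that $G$ is connected. Repeating a member if necessary, assume $N\ge2$. Since $G$ has finitely many brambles, constants may depend on the bramble.

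**Step 1: a discrete model on $G$.** Take $Z,\Theta,\mu$ from Theorem 3.2. With $\gamma=\operatorname{artanh}\lambda$,
$$
\mu_\lambda:=(1+\lambda\Theta)\mu=\sqrt{1-\lambda^2}\prod_{i<j}\psi_{ij}e^{\gamma\phi_{ij}} .
$$
Draw $Z$ from $\mu_\lambda$ and give vertex $v$ the symbol $W_v=(Z_i)_{i:v\in B_i}$, which may be the empty tuple.

The law of $W$ factorizes over vertices and edges. On each edge inside $B_i$, place the indicator that the two copies of $Z_i$ agree. Since $B_i$ is connected, this makes all its copies agree. Place the factor $\psi_{ij}e^{\gamma\phi_{ij}}$ on a vertex of $B_i\cap B_j$ or on an edge between $B_i$ and $B_j$.

Now add a symbol $*$ to each alphabet. Let $\nu_\lambda$ be the mixture that gives weight $\alpha$ to the law of $W$ and weight $1-\alpha$ to the all-$*$ configuration. It also factorizes. Set each factor to 1 if all its arguments are $*$, and to 0 if only some are. Connectedness excludes mixed configurations, so the two weights can be put into one vertex factor. Call the resulting factors $f_v$ and $f_{uv}$.

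**Step 2: smoothing.** Number the symbols other than $*$ at each vertex by $a=1,2,\dots$, in order of size. A symbol of size $j$ then has number at most $C(1+j)^C$.

Put $\eta=1/(8d)$, and choose disjoint open intervals $I_a\subset(0,\eta)$ of length $\eta/(2a^2)$. By rescaling two fixed smooth functions, choose a density $g_a$ supported on the middle third of $I_a$, and a function $0\le h_a\le1$ supported in $I_a$ and equal to 1 on that third. Their $C^s$ norms are at most $C_sa^{2s+2}$.

For the symbol $*$, choose a smooth $0\le\chi\le1$ that is 0 on $[0,2\eta]$ and 1 on $[4\eta,1]$, with $|\chi'|\le1/\eta$. Put $g_*=\chi/\int\chi$. Choose a smooth $0\le h_*\le1$ that is 0 on $[0,\eta]$ and 1 on $[2\eta,1]$. Define
$$
p_\lambda(x)=\sum_w\nu_\lambda(w)\prod_vg_{w_v}(x_v).\tag{A.1}
$$
The summands have disjoint supports and $Z\mapsto W$ is injective, which gives claim 1. If $S$ misses $B_i$, then $W_S$ is a function of $Z_{-i}$, which gives claim 2.

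Since $\mu(z)\le2^{-|z|}$, the summand belonging to $z$ has $C^s$ norm at most
$$
\alpha\,C_s\,2^{-|z|}(1+|z|)^{C_s},\tag{A.2}
$$
where $C_s$ depends only on $G$ and $s$. The number of $z$ of a given size is polynomial in that size. Thus (A.1) converges in every $C^s$, and its part without $*$ is $\alpha K$-Lipschitz for some $K=K(G)$.

Since $(\int\chi)^d\ge1/2$, the all-$*$ term has Lipschitz constant at most $2\sqrt d/\eta=16d^{3/2}\le0.8L$. With $c_G=1/(10K)$, the density $p_\lambda$ is therefore $0.9L$-Lipschitz.

**Step 3: positivity.** At each vertex, retain only $*$ and the symbols of size at most $\ell$. Let $\tilde p$ be the corresponding subsum of (A.1). Every omitted term has $|z|>\ell$, so (A.2) gives $\|\tilde p-p_\lambda\|_{C^s}\le C_s2^{-\ell/2}$. With sums over retained symbols,
$$
\tilde p(x)=\prod_v\Big(\sum_af_v(a)g_a(x_v)\Big)\prod_{uv\in E(G)}\Big(\sum_{a,a'}f_{uv}(a,a')h_a(x_u)h_{a'}(x_v)\Big).
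$$
Indeed, both sides vanish unless each $x_v$ lies in the support of a retained $g_a$, and in that case every sum reduces to one term.

The $\phi_{ij}$ have exponential growth. Hence there is $b=b(G)\ge1$ such that, for $\ell\ge\ell_0(\lambda)$, all retained values of $f_v$ and $f_{uv}$ are at most $A=\exp(2^{b\ell})$. Each of the $m=d+|E(G)|$ factors above is nonnegative and has $C^s$ norm at most $C_sA\ell^{C_s}$.

Add $A^{-m}$ to every factor. This changes the product by at most $C_s\ell^{C_s}/A$ in $C^s$, and makes it at least $A^{-m^2}$ everywhere. Divide by the integral, which is $1+O(2^{-\ell/2})$, to obtain $p_{\lambda,\ell}$. It is Markov by (F1). For large $\ell$ it is $L$-Lipschitz and satisfies claim 3 with $b_G=b+1$. ∎

### A.3 Proof of Main Theorems

*Proof of Theorem 3.4.* Suppose first that the bramble exists, and apply Proposition A.4 with $0<\lambda<1$.

Fix an estimator and its internal randomness. Whether it makes a given sequence of queries is determined by the answers to those queries. On that event, the answers have density $\prod_{j\le n}p_{S_j}$, where $S_j$ is the set read from sample $j$. By claim 2, the transcript has the same law under $p_\lambda$ and $p_{-\lambda}$.

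By claim 3, the laws of the transcript under $p_{\lambda,\ell}$ and $p_{-\lambda,\ell}$ are within total variation distance $Cn2^{-\ell/2}$. Integrate the inequality
$$
\|\hat p-p_{\lambda,\ell}\|_1+\|\hat p-p_{-\lambda,\ell}\|_1\ge\|p_{\lambda,\ell}-p_{-\lambda,\ell}\|_1
$$
against the minimum of these two laws. This shows that, for large $\ell$, the risk at one of the two densities is at least
$$
\big(\alpha\lambda-C2^{-\ell/2}\big)\big(1-Cn2^{-\ell/2}\big).\tag{A.3}
$$
Let $\ell\to\infty$ and then $\lambda\to1$.

Suppose instead that the tree decomposition exists. Lemmas A.1 and A.3 give the upper bound. For the lower bound, apply (F4) to densities that depend only on the coordinates of a maximum clique. These are Markov, the remaining coordinates carry no information, and marginalizing an estimate does not increase its error. ∎

*Proof of Theorem 3.3.* Parts (a) and (b) follow from Theorem 3.4, by (F2) and the definition of treewidth respectively.

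For $\mathcal D_L(G)$, take an optimal tree decomposition. Each bag marginal is an $L$-Lipschitz density in at most $\operatorname{tw}(G)+1$ variables. Estimate these on disjoint batches using (F4). Choose $\hat p\in\mathcal D_L(G)$ to minimize, within $1/n$, the largest $L^1$ distance between its bag marginals and the estimates. The triangle inequality and Lemma A.1 give the stated rate. ∎

*Proof of Theorem 3.5.* (a) Let $p,q\in\mathcal D_{L,\tau}(G)$ and $\Lambda=\log((1+L\sqrt d)/\tau)$, so that $|\log(p/q)|\le\Lambda$. By (F1), $\log(p/q)$ is a sum of clique functions, each bounded by $2^\omega\Lambda$. Pinsker's inequality gives
$$
\|p-q\|_1^2\le\int(p-q)\log\frac pq\le2^\omega\Lambda\sum_{Q\text{ clique}}\|p_Q-q_Q\|_1 .
$$
Apply Lemma A.3 to $\mathcal D_{L,\tau}(G)$ and the pattern of cliques, followed by Jensen's inequality.

(b) Take $\ell=\lceil4\log_2n\rceil$ in (A.3). For large $n$, both densities are at least $\exp(-n^{5b_G})$, and (A.3) tends to $\alpha\lambda$. Since $\lambda<1$ is arbitrary, $a_G=5b_G$ works. ∎

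## B Proofs on Hidden Signs

Call the indices in $[N]$ *parties*. We first write a sign held jointly by $t\ge3$ parties as a sum of terms held by $t-1$ parties. We then repeat this until only pairs remain, and finally realize the result by pairwise factors. Independence is preserved throughout by the following observation.

**Lemma B.1.** *Let $\mathcal V\subseteq\mathcal F$ be $\sigma$-fields, and let $\Theta$ be an $\mathcal F$-measurable sign independent of $\mathcal V$. If the conditional law of a discrete variable $U$ given $\mathcal F$ is $\mathcal V$-measurable, then $\Theta$ is independent of $\sigma(\mathcal V,U)$.*

*Proof.* For $V\in\mathcal V$,
$$
\mathbb P(\Theta=\theta,V,U=u)=\mathbb E\big[1_{\Theta=\theta}\,1_V\,\mathbb P(U=u\mid\mathcal F)\big]=\mathbb P(\Theta=\theta)\,\mathbb P(V,U=u).\qquad∎
$$

### B.1 Clocks

Let $T$ be a set of $t\ge3$ parties, labelled $0,\dots,t-1$. A *clock on $T$* is a variable $J$ with $\mathbb P(J=j)=2^{-j-1}$ for $j\ge0$. Party $a$ sees only its *reading*
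$$
R_a=\#\{0\le j<J:\ j\equiv a\pmod t\}.
$$
Thus $J=\sum_aR_a$, and the readings have the pairwise mass function
$$
\tfrac12\prod_a2^{-r_a}\cdot1\{r_0\ge r_1\ge\dots\ge r_{t-1}\ge r_0-1\},\qquad r\in\mathbb N_0^t.\tag{B.1}
$$

Let $\xi$ be an independent fair sign. Put $H(j)=2^{j+1}-1$, so that $H(-1)=0$. With congruences modulo $t$, define
$$
Y_a=\begin{cases}
(1+\xi)H(J)&a\equiv J,\\
-\xi H(J)&a\equiv J+1,\\
-2H(J-1)&a\equiv J-1,\\
0&\text{otherwise.}
\end{cases}
$$
The first three cases are distinct because $t\ge3$. Let $e_a=\operatorname{sgn}Y_a\in\{-1,0,1\}$.

**Lemma B.2.**

1. *$\sum_aY_a=1$.*
2. *$(R_{-a},e_a)$ and $(R_{-a},-e_a)$ have the same law.*
3. *$Y_a=e_aM_a(R_{-a})$ for a function $M_a$ of exponential growth.*
4. *$e_a$ is a function of $\xi$, $J\bmod t$, and $1\{J=0\}$.*

*Proof.* The sum is $H(J)-2H(J-1)=1$. Claim 4 is immediate from the definition.

Passing from $J=j$ to $J=j+1$ increases only the reading of party $j\bmod t$. So the fibers of $J\mapsto R_{-a}$ are the pairs $\{j,j+1\}$ with $j\equiv a$, together with singletons.

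On a pair $\{j,j+1\}$, the variable $Y_a$ equals $2H(j)$ or $0$ if $J=j$, and $-2H(j)$ if $J=j+1$. Each of these three outcomes has probability $2^{-j-2}$.

On a singleton $\{j\}$ we have $a\not\equiv j$. The case $a\equiv j-1$ occurs only when $j=0$, and then $Y_a=0$. Hence $Y_a$ is identically 0 or equals $-\xi H(j)$ on this fiber.

This proves claim 2. For claim 3, take $M_a=2H(j)$ on a pair, $M_a=H(j)$ on a singleton, and $M_a=0$ at impossible readings. The growth bound holds because $J\le t(R_b+1)$ for every $b$. ∎

### B.2 Reduction to Pairs

A *scheme* consists of finitely many independent clocks and fair signs, the latter called *coins*, together with finitely many tokens. One coin is $\Theta$. Tokens and the related notions are defined as follows.

- A variable is *simple* if it is determined by the coins, the residues of all readings modulo $N!$, and which readings are zero. In particular, it has finite range.
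- A *token* is a pair $(\kappa,T)$, where $\kappa$ is simple and $T\subseteq[N]$ has at least two elements. It represents information that can be read only by observing all of $T$.
- The *view without $i$*, denoted $\mathcal V_i$, is the $\sigma$-field generated by the readings of all parties other than $i$ and by the tokens $(\kappa,T)$ with $i\notin T$. The scheme is *private* if $\Theta$ is independent of each $\mathcal V_i$.
- A *$T$-term* is a variable $\Phi((\mathbf r_a)_{a\in T},\kappa)$. Here $(\kappa,T)$ is a token, $\Phi$ has exponential growth, and $\mathbf r_a$ lists party $a$'s readings of the clocks on supersets of $T$.

**Lemma B.3.** *Let $F$ be a $T$-term in a private scheme, with $|T|\ge3$. The scheme has a private extension in which $F$ is a finite sum of terms on proper subsets of $T$.*

*Proof.* Label $T$ as $0,\dots,t-1$, and write $F=\Phi(\mathbf r_0,\dots,\mathbf r_{t-1},\kappa)$. Throughout the proof, the $\mathbf r_a$ refer to the original clocks. Extend $\Phi$ by zero to negative arguments.

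Two readings of one clock differ by at most 1, so their difference is determined by their residues modulo 3. Hence
$$
\zeta=(\kappa,\ \mathbf r_1-\mathbf r_0,\ \dots,\ \mathbf r_{t-1}-\mathbf r_0)
$$
is simple. For each of its finitely many values $s$, substituting $s$ into $\Phi$ gives a function $A_s$ of exponential growth with $F=A_s(\mathbf r_0)$ on $\{\zeta=s\}$. Let $\sigma_s=1$ on this event and $\sigma_s=-1$ otherwise. Then
$$
F=\tfrac12\sum_s(1+\sigma_s)A_s(\mathbf r_0).
$$
We treat the summands one at a time.

**The extension.** Fix $s$, and let $\delta$ be the value of $\mathbf r_1-\mathbf r_0$ recorded in $s$. Put
$$
\sigma=\sigma_s,\qquad A=A_s(\mathbf r_0),\qquad A'=A_s(\mathbf r_1-\delta),\qquad E=\{\mathbf r_1-\mathbf r_0\ne\delta\}.
$$
Party 0 knows $A$, and party 1 knows $A'$. Off $E$ we have $A=A'$, and on $E$ we have $\sigma=-1$.

Add a fresh clock $J$ on $T$ and a fresh coin $\xi$, with $R_a,Y_a,e_a$ as in Lemma B.2. Add the tokens
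$$
(\sigma e_a,\ T\setminus\{a\})\quad(a\in T),\qquad\qquad(\kappa',\ \{0,1\}),
$$
where $\kappa'=(J\bmod t,\xi)$ on $E$, and $\kappa'$ is a blank symbol off $E$. All of these are simple.

**The decomposition.** Since $\sum_aY_a=1$ and $(A-A')\sigma=A'-A$,
$$
(1+\sigma)A=A'\sigma Y_0+\sum_{a=1}^{t-1}A\,\sigma Y_a+\big[A+(A'-A)Y_0\big].
$$
We have $\sigma Y_a=(\sigma e_a)M_a(R_{-a})$. So the first summand is a $(T\setminus\{0\})$-term, and $A\,\sigma Y_a$ is a $(T\setminus\{a\})$-term for $a\ge1$.

The bracket is a $\{0,1\}$-term. Off $E$ it equals $A$. On $E$, the reading $R_0=\lceil J/t\rceil$ and the token $\kappa'$ determine $(J,\xi)$, and hence $Y_0$. All these expressions have exponential growth.

**Privacy.** Let $\mathcal F$ be generated by the clocks and coins present before this addition. We check the hypothesis of Lemma B.1 for each omitted party $i$.

- Suppose $i\notin T$. The addition to $\mathcal V_i$ is a function of $\zeta$ and the fresh pair $(J,\xi)$, and $\zeta$ is already $\mathcal V_i$-measurable.
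- Suppose $i\in T$ has label $a\in\{0,1\}$. The addition is $(R_{-a},\sigma e_a)$. By Lemma B.2(2), its conditional law given $\mathcal F$ is constant.
- Suppose $i\in T$ has label $a\ge2$. The addition is $(R_{-a},\sigma e_a,\kappa')$, and $E\in\mathcal V_i$. Off $E$, the token $\kappa'$ is blank, so the conditional law is constant by Lemma B.2(2). On $E$ we have $\sigma=-1$, so the addition is a fixed function of $(J,\xi)$. The conditional law therefore depends only on $1_E$.

Thus the extension is private. Repeating this for each $s$ proves the lemma. ∎

### B.3 Realization by Pairwise Factors

*Proof of Theorem 3.2.* Start with no clocks, one coin $\Theta$, and the token $(\Theta,[N])$. All views are trivial, and $\Theta$ is an $[N]$-term. Terms remain terms when a scheme is extended. Apply Lemma B.3 to every term on $N$ parties, then to every term on $N-1$ parties, and so on down to three. We obtain a private scheme in which $\Theta$ is a finite sum of terms on pairs. Fix this scheme and its views $\mathcal V_i$.

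Write each coin as a product of $N$ independent fair signs, one per party. Initially, let $Z_i$ consist of party $i$'s readings and signs. We will append finitely many bits to the $Z_i$ while maintaining two properties:

- **(I)** The mass function of $Z$ is a product of pairwise factors with values in $[0,1]$.
- **(II)** For every $i$, $\Theta$ is independent of $\mathcal W_i=\sigma(\mathcal V_i,Z_{-i})$.

Initially, (I) follows from (B.1). Property (II) holds because the signs of the parties other than $i$ are jointly independent of all coins and clocks.

**Splitting a bit.** Let $g(Z_j,Z_{j'})\in\mathbb F_2$, with $j\ne j'$. Draw a fresh uniform bit $\beta$. Append $\beta$ to $Z_j$ and $\beta+g$ to $Z_{j'}$. This multiplies the mass function by half of a pairwise indicator, so (I) is preserved.

If $i\in\{j,j'\}$, then $\mathcal W_i$ gains a uniform bit independent of everything earlier. Otherwise it gains a function of $Z_{-i}$ and $\beta$. In both cases Lemma B.1 gives (II).

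**Computing the tokens.** Call a bit *additive* if it has the form $\sum_hg_h(Z_h)$ over $\mathbb F_2$. Sums of additive bits are additive. A product of two additive bits becomes additive once each cross term $g_j(Z_j)g'_{j'}(Z_{j'})$ has been split.

Encode each token in binary. Since tokens are simple, each digit is a function of finitely many bits, each depending on a single $Z_h$. Every such function is a polynomial over $\mathbb F_2$. So finitely many splits make every digit of every token additive.

**Delivering the pair tokens.** Consider a token on a pair $\{j,j'\}$, and one of its digits $\sum_hg_h(Z_h)$. Append $g_h(Z_h)$ to $Z_j$ for every $h\notin\{j,j'\}$. The digit is now a function of $(Z_j,Z_{j'})$. Only pairwise indicators have been added to the mass function, so (I) holds.

No $\mathcal W_i$ changes. For $i=j$, the appended bits are not observed. For $i=j'$, they are already functions of $Z_{-i}$. For any other $i$, the digit itself is $\mathcal V_i$-measurable, so $g_i(Z_i)$ was already determined by the digit and the other summands. Hence (II) holds. Deliver every digit of every pair token in this way.

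Each $Z_i$ now takes values in a graded alphabet whose integer entries are its readings. Properties 1 and 3 of Definition 3.1 follow from (I) and (II). Every term on a pair $\{j,j'\}$ is a function of $(Z_j,Z_{j'})$ of exponential growth, which gives property 2. Finally, a value $z$ in the support determines the value $j_c$ of every clock $c$, and $|z|=\sum_cj_c$. Therefore
$$
\mu(z)\le\prod_c2^{-j_c-1}\le2^{-|z|},
$$
which is property 4. ∎
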